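\documentclass[acmsmall,nonacm]{acmart}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{problem}{Problem}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmin}{d_{\min}}
\newcommand{\uh}{u^{\mathrm h}}
\newcommand{\ulight}{u^{\mathrm l}}
\newcommand{\SpreadWalk}{\texttt{SpreadWalk}}
\newcommand{\ProbeWalk}{\texttt{ProbeWalk}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\polylog}{polylog}

\title[SpreadWalk]{SpreadWalk: Almost-Optimal Estimation of Biharmonic Distance on Graphs via Nested Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \emph{biharmonic distance} between two nodes is the Euclidean norm of the centered potential that drives a unit current from one to the other. The best local algorithm we know of, \ProbeWalk{} of Zheng and Zhang, estimates it to relative error $\eps$ in time $O(L^3/\eps^2)$, where $L$ is the truncation length and a factor depending on the endpoint degrees is suppressed. With the same $L$ and the same convention, we reduce the time to
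\[
\min\bigl\{L^{3/2}/\eps,\ L^{5/3}/\eps^{2/3}\bigr\}^{1+o(1)} .
\]
The first term is the square root of the earlier bound, and the second is smaller still at high accuracy. We also prove a query lower bound that matches both terms up to the $o(1)$ in the exponent. This determines the worst-case dependence of the problem on $L$ and $\eps$. The main obstacle is that the walks from the two endpoints may almost cancel. We overcome it with a nested estimator whose variance is governed by what remains after the cancellation.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Distances derived from the graph Laplacian take every path between two nodes into account. The effective resistance is the best known of them. The biharmonic distance~\cite{lipman} is its second-order counterpart, and it has been used to rank edges~\cite{yi18}, to analyze noisy consensus~\cite{yi22}, and to cluster graphs~\cite{black}.

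When only a few pairs are of interest, one would like to answer each query without reading the whole graph. Liu, Zehmakan and Zhang~\cite{liu24} did so with random walks of length $L$, in time $O(L^5/\eps_{\mathrm{abs}}^2)$ for absolute error $\eps_{\mathrm{abs}}$. Zheng and Zhang~\cite{zz} then obtained relative error $\eps$ in time $O(L^3/\eps^2)$. With the degree factor written out, their cost for a pair $(s,t)$ at constant failure probability is of order
\[
T_{\mathrm{PW}}=\frac{L^3}{\eps^2}\cdot\frac{d_*^2}{\dmin^2},\qquad d_*=\min\{d_s,d_t\},
\]
where $\dmin$ is the minimum degree. This leaves open how far either exponent can be lowered. The answer is given by the quantity
\begin{equation}\label{eq:T}
T=\min\Biggl\{\frac{L^{3/2}}{\eps}\Bigl(\frac{d_*^2}{\dmin}\Bigr)^{1/2},\ \frac{L^{5/3}}{\eps^{2/3}}\Bigl(\frac{d_*^2}{\dmin}\Bigr)^{2/3}\Biggr\}.
\end{equation}
We make three contributions.
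\begin{itemize}[leftmargin=*]
\item We decompose the squared biharmonic distance into an explicit part, a linear remainder and a quadratic remainder. We estimate both remainders with variance controlled by the distance itself, even when the two endpoint walks nearly cancel.
\item We give \SpreadWalk, which attains relative error $\eps$ in time $T^{1+o(1)}$ (Theorem~\ref{thm:main}). If $\dmin=1$, then $T\le T_{\mathrm{PW}}^{1/2}$, degree factor included. The improvement is polynomial for every choice of degrees (Corollary~\ref{cor:compare}).
\item We prove that $T/\polylog T$ queries are necessary (Theorem~\ref{thm:lower}). This holds in both regimes of~\eqref{eq:T}, for $\dmin=1$ and every $d_*$ up to about $\sqrt L/\eps$.
\end{itemize}

\section{PRELIMINARIES}

\subsection{Notations}

Let $\mathcal G=(V,E)$ be a simple, connected, undirected, non-bipartite graph with $V=[n]$ and $m$ edges. Its degree vector is $\dd=(d_v)$, and $\vol(S)=\sum_{v\in S}d_v$. We write $A$ for the adjacency matrix and put
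\[
D=\operatorname{diag}(\dd),\qquad \LL=D-A,\qquad P=D^{-1}A,\qquad H=I-\tfrac1n\one\one^\top .
\]
The eigenvalues of $P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$. The indicator vector of $v$ is $\one_v$. Inequalities between vectors are entrywise, $x_+$ and $x_-$ are the positive and negative parts of $x$, and $\|x\|$ is the Euclidean norm.

For an integer $L\ge1$, the matrix $\Gamma=\sum_{i=0}^{L-1}P^iD^{-1}$ is symmetric and nonnegative. A \emph{walk sample} is the endpoint $X$ of a simple random walk whose length is uniform in $\{0,\dots,L-1\}$. Subscripts on $\E$ and $\Pr$ indicate its starting node or starting distribution. For a probability vector $r$, the definition and the symmetry of $\Gamma$ give
\begin{equation}\label{eq:walk}
(\Gamma r)_v=\E_v\Bigl[\frac{L\,r_X}{d_X}\Bigr]=\frac{L}{d_v}\,{\Pr}_r(X=v).
\end{equation}
In particular, $\|\Gamma r\|_1\le W$, where $W=L/\dmin$.

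\subsection{Problem Definition}

\begin{definition}[Biharmonic distance~\cite{lipman,yi18}]
For distinct nodes $s,t$, let $b=\one_s-\one_t$. The squared biharmonic distance is $\beta=\beta(s,t)=\|\LL^\dagger b\|^2$.
\end{definition}

We call $L$ \emph{admissible} if
\begin{equation}\label{eq:L}
\frac{\lambda^L}{1-\lambda}\le\frac{\eps}{24\,n\,d_*^2}.
\end{equation}
Since $1/d_s+1/d_t\le 2/d_*$, the length used in the main theorem of~\cite{zz} is admissible. That length is
\[
\Bigl\lceil \log\frac{96n}{\eps(1-\lambda)^2(1/d_s+1/d_t)^2}\Big/\log\frac1\lambda\Bigr\rceil .
\]

\begin{problem}\label{prob}
Given $n$, $\dmin$, distinct nodes $s,t$, an accuracy $\eps\in(0,1)$ and an admissible $L$, output $\widehat\beta$ with $|\widehat\beta-\beta|\le\eps\beta$.
\end{problem}

A \emph{query} returns the degree or the $i$-th neighbor of a node. Queries, arithmetic operations and uniform random draws take unit time, and the graph is not preprocessed. We assume $n\ge100$, since smaller instances can be solved exactly in constant time.

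\subsection{Existing Algorithms}

\paragraph{Global methods}
Consider a consistent system $Mx=y$, where $M$ is symmetric diagonally dominant (SDD) with $k$ nonzero entries. An SDD solver~\cite{st} runs in expected time $k\polylog(k)\log(1/\gamma)$ and, with probability at least $0.99$, returns $\tilde x$ with $\|\tilde x-M^\dagger y\|_M\le\gamma\|M^\dagger y\|_M$. Here $\|x\|_M^2=x^\top Mx$. The nonzero eigenvalues of $\LL$ lie in $[n^{-2},2n]$, so one call solves Problem~\ref{prob} in time $m\polylog(n/\eps)$.

\paragraph{Random-walk methods}
The algorithms \texttt{STW} and \texttt{SWF}~\cite{liu24} count meetings of two walks. \ProbeWalk~\cite{zz} projects the truncated potential onto random sign vectors and estimates the squared projections. All three truncate the series for the potential as in~\cite{liu24}. We use this truncation in the following form, together with a degree bound similar to the one in~\cite{zz}.

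\begin{lemma}[Truncation]\label{lem:trunc}
We have $\beta\ge1/(2d_*^2)$. If $\one^\top r=0$ and $\|r\|_1\le2$, then $e(r)=\sum_{i\ge L}P^iD^{-1}r$ satisfies
\[
\LL\bigl(\Gamma r+e(r)\bigr)=r,\qquad \|e(r)\|\le\eta:=\frac{\eps}{12nd_*^2}\le\min\Bigl\{\frac{\eps\sqrt\beta}{8n},\frac{W}{12n}\Bigr\}.
\]
\end{lemma}
\begin{proof}
For $v\in\{s,t\}$ we have $|(\LL\one_v)^\top\LL^\dagger b|=1$ and $\|\LL\one_v\|^2=d_v^2+d_v\le2d_v^2$. Cauchy--Schwarz gives the first claim. Next, $P^iD^{-1}=D^{-1/2}(D^{-1/2}AD^{-1/2})^iD^{-1/2}$, and $D^{-1/2}r$ is orthogonal to the top eigenvector $D^{1/2}\one$. Hence $\|P^iD^{-1}r\|\le2\lambda^i$. The identity follows by telescoping, and the bounds follow from~\eqref{eq:L} and the first claim.
\end{proof}

\paragraph{Local push}
Push methods~\cite{acl} move mass away from a source until the residual is small relative to the degrees. We need a version without teleportation.

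\begin{definition}
A \emph{$Q$-spreading} of a vector $\mu\ge0$ is a pair $(x,r)$ with $\mu=\LL x+r$ and $0\le r\le\|\mu\|_1\dd/Q$. Necessarily $\|r\|_1=\|\mu\|_1$.
\end{definition}

\begin{lemma}[Spreading]\label{lem:spread}
Given $Q\ge2$ and the nonzero entries of $\mu\ge0$, one can either list a $Q$-spreading of $\mu$ or certify that $m\le Q^{1+o(1)}$, in expected time $(|\supp\mu|+Q)\,Q^{o(1)}$. Alternatively, with $O(|\supp\mu|+Q)$ queries and time polynomial in that number, one can either list a $Q$-spreading or certify that $m\le Q$.
\end{lemma}

We do not claim these running times as new. For PageRank, an almost-linear push whose cost is independent of the teleportation parameter is due to Li et al.~\cite{li26}, who build on the active-set method of Cui, Wei and Yang~\cite{cwy}. Appendix~\ref{app:spread} gives a self-contained proof of the form stated here.

\section{THE SPREADWALK ALGORITHM}

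\SpreadWalk{} first spreads the unit masses at $s$ and $t$. The potential then becomes a known vector plus an unknown vector with small entries. The large entries of the known vector are spread a second time, which reduces the variance of their inner product with the unknown one. The small entries are merged into the unknown vector, so that any cancellation between the two is preserved. The squared norm of the merged vector is estimated by nested walks.

\subsection{New Formula for Biharmonic Distance}\label{sec:formula}

Fix $Q\ge 2$ and put
\[
a=\frac LQ,\qquad \Lambda=aW=\frac{L^2}{Q\,\dmin}.
\]
Let $(x^s,r^s)$ and $(x^t,r^t)$ be $Q$-spreadings of $\one_s$ and $\one_t$. Put $z^s=\Gamma r^s$ and $z^t=\Gamma r^t$, and let
\[
x=x^s-x^t,\qquad r=r^s-r^t,\qquad z=z^s-z^t,\qquad \bar z=\one^\top z/n .
\]
By~\eqref{eq:walk},
\begin{equation}\label{eq:z}
0\le z^s,z^t\le a\one,\qquad \|z\|_\infty\le a,\qquad \|z^s\|_1,\|z^t\|_1\le W .
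\end{equation}
Let $c$ be a number with $|c|\le W/n$, which will be our estimate of $\bar z$, and let $u=Hx-c\one$. A node $v$ is \emph{heavy} if $|u_v|>2a$ and \emph{light} otherwise. Split $u=\uh+\ulight$ accordingly and define
\[
w=\ulight+z .
\]
Finally, subtracting $Q$-spreadings of $(\uh)_+$ and $(\uh)_-$ gives vectors $y,r'$ with
\begin{equation}\label{eq:second}
\uh=\LL y+r',\qquad |r'|\le\|\uh\|_1\dd/Q,\qquad \|r'\|_1\le\|\uh\|_1 .
\end{equation}

\begin{lemma}[New Formula]\label{lem:formula}
We have $\|u\|_1\le10W$, and at most $5W/a\le5Q$ nodes are heavy. If in addition $n(c-\bar z)^2\le\eps\beta/10$, then
\begin{equation}\label{eq:formula}
\Bigl|\beta-\bigl(\|\uh\|^2+2y^\top r+2z^\top r'+\|w\|^2\bigr)\Bigr|\le\frac{\eps\beta}{3},
\end{equation}
and
\begin{equation}\label{eq:sizes}
a^2\|\uh\|_1^2\le100\,\Lambda\min\{\beta,\Lambda\},\qquad \|w\|^2\le36\min\{\beta,\Lambda\}.
\end{equation}
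\end{lemma}
\begin{proof}
By Lemma~\ref{lem:trunc},
\[
H\bigl(x+z+e(r)\bigr)=\LL^\dagger b=H\bigl(\Gamma b+e(b)\bigr).
\]
The map $H$ at most doubles $\ell_1$ norms and does not increase Euclidean norms. Hence
\[
\|Hx\|_1\le2\|\Gamma b\|_1+2\|z\|_1+2\sqrt n\,\eta\le9W,
\]
which proves the first two claims.

Let $g=u+z=H(x+z)+(\bar z-c)\one$. The two summands on the right are orthogonal, and the norm of the first is within $\eta\le\eps\sqrt\beta/800$ of $\sqrt\beta$. Under the hypothesis on $c$, we get $\bigl|\|g\|^2-\beta\bigr|\le0.11\eps\beta$, and so $\|g\|^2\le2\beta$.

At a heavy node, $|w_v|=|z_v|\le a\le|g_v|$ and $|u_v|\le2|g_v|$. At a light node, $w_v=g_v$. Therefore $\|w\|^2\le2\beta$ and $\|\uh\|^2\le8\beta$. Cauchy--Schwarz over the heavy nodes gives $a^2\|\uh\|_1^2\le a^2(5W/a)\cdot8\beta=40\Lambda\beta$. We also have $a^2\|\uh\|_1^2\le100\Lambda^2$ and $\|w\|^2\le\|w\|_\infty\|w\|_1\le3a\cdot12W$. This proves~\eqref{eq:sizes}.

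Since $g=\uh+w$ and $\uh$ is orthogonal to $\ulight$,
\[
\|g\|^2=\|\uh\|^2+2z^\top\uh+\|w\|^2 .
\]
From~\eqref{eq:second} and $\LL z=r-\LL e(r)$,
\[
z^\top\uh=y^\top r+z^\top r'-(\uh-r')^\top e(r).
\]
Twice the last term has absolute value at most $4\|\uh\|_1\eta\le4\sqrt{8n\beta}\,\eta\le0.15\eps\beta$, because $n\ge100$. As $0.11+0.15<1/3$, \eqref{eq:formula} follows.
\end{proof}

\subsection{Random-Walk Based Estimator}\label{sec:est}

Three quantities remain unknown: $\bar z$, $z^\top r'$ and $\|w\|^2$. We estimate each by an average of $N$ independent trials, where $N\ge2$ is a power of two.

\medskip\noindent\textbf{The mean.}
If $a\le W/n$, a trial returns $Lr_X/d_X$ for a walk sample $X$ from a uniformly random node. Otherwise it returns $(L/n)(1/d_X-1/d_{X'})$ for walk samples $X$ from $r^s$ and $X'$ from $r^t$. By~\eqref{eq:walk}, the trial has mean $\bar z$, and its absolute value is at most $\min\{a,W/n\}$. The average $c$ therefore satisfies
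\begin{equation}\label{eq:c}
|c|\le W/n,\qquad \E\bigl[n(c-\bar z)^2\bigr]\le\frac{n\cdot a\cdot(W/n)}{N}=\frac\Lambda N .
\end{equation}

\medskip\noindent\textbf{The linear remainder.}
A trial returns $L(r'_X/d_X-r'_{X'}/d_{X'})$ for independent walk samples $X$ from $r^s$ and $X'$ from $r^t$. Its mean is $z^\top r'$ by~\eqref{eq:walk}. By~\eqref{eq:second}, each of its two terms has absolute value at most $a\|\uh\|_1$. The average $\widehat F_1$ satisfies
\begin{equation}\label{eq:F1}
\E\bigl[(\widehat F_1-z^\top r')^2\bigr]\le2a^2\|\uh\|_1^2/N .
\end{equation}

\medskip\noindent\textbf{The quadratic remainder.}
Let $p=|\ulight|+z^s+z^t$, so that $|w|\le p$. We can sample nodes in proportion to $p$, but $\|p\|$ may be far larger than $\|w\|$. The direct estimator, which multiplies two signed samples at the chosen node, has a second moment that scales with $\|p\|^2$. To replace this by $\|w\|^2$, we choose the number of inner samples adaptively. We use two primitives, each costing at most one walk sample.

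\begin{itemize}[leftmargin=*]
\item \textsc{Draw} chooses one of three branches, with probabilities $10/12$, $1/12$ and $1/12$. The first returns each node $v$ with probability $|\ulight_v|/(10W)$. The other two take a walk sample $X$ from $r^s$ or $r^t$, respectively, and return it with probability $\dmin/d_X$. If no node is returned, the result is $\bot$. By~\eqref{eq:walk}, \textsc{Draw} returns $v$ with probability $p_v/(12W)$.
\item \textsc{Sign}$(v)$ takes a walk sample $X$ from $v$. It returns $+1$ and $-1$ with respective probabilities
\[
\frac{(\ulight_v)_++Lr^s_X/d_X}{4a}\qquad\text{and}\qquad\frac{(\ulight_v)_-+Lr^t_X/d_X}{4a},
\]
which sum to at most $1$, and it returns $0$ otherwise. The result is nonzero with probability $q_v=p_v/(4a)$. Given that it is nonzero, its mean is $\vartheta_v=w_v/p_v$.
\end{itemize}

For $p_v>0$ put $\psi_v=q_v\vartheta_v^2\in[0,1]$, and put $\psi_\bot=0$. The mean of $\psi$ under \textsc{Draw} is
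\begin{equation}\label{eq:theta}
\theta=\sum_{v:\,p_v>0}\frac{p_v}{12W}\cdot\frac{w_v^2}{4a\,p_v}=\frac{\|w\|^2}{48\Lambda}.
\end{equation}
For an integer $\ell\ge1$, we define a statistic $Z_\ell(v)$ as follows. Call \textsc{Sign}$(v)$ $\ell$ times. Let $k$ be the number of nonzero results and $S$ their sum. If $k=0$, set $Z_\ell(v)=0$. Otherwise keep calling until $k$ further nonzero results appear, let $S'$ be their sum, and set $Z_\ell(v)=SS'/k$.

\begin{lemma}\label{lem:Z}
The statistic $Z_\ell(v)$ uses $2\ell$ calls in expectation. Its mean is $\ell\psi_v$ and its variance is at most $1+3\ell\psi_v$.
\end{lemma}
\begin{proof}
We drop the index $v$. The count $k$ is binomial with parameters $\ell$ and $q$, so the second stage takes $\E[k]/q=\ell$ calls on average. Given $k\ge1$, the variables $S$ and $S'$ are independent sums of $k$ independent signs of mean $\vartheta$. Thus
\[
\E[Z_\ell\mid k]=k\vartheta^2,\qquad \E[Z_\ell^2\mid k]=\bigl(1+(k-1)\vartheta^2\bigr)^2\le(1+k\vartheta^2)^2 .
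\]
The formula for the mean and the final bound also hold for $k=0$. Using $\E k=\ell q$ and $\E k^2\le\ell q+\ell^2q^2$, we obtain $\E Z_\ell=\ell\psi$ and $\E Z_\ell^2\le1+3\ell\psi+\ell^2\psi^2$.
\end{proof}

The useful scale is $\ell\approx1/\psi_v$, which is unknown and may be large. We search for it under a random budget. The \emph{levels} are $\ell=1,2,4,\dots,N$. The \emph{test} at level $\ell$ accepts if more than half of $\lceil24\ln N\rceil$ independent copies of $Z_\ell(v)$ exceed $5$. One trial $Y$ is generated in three steps.
\begin{enumerate}[leftmargin=*]
\item Obtain $v$ from \textsc{Draw}. If $v=\bot$, return $0$.
\item Independently choose a level $M$ such that $\Pr(M\ge\ell)=1/\ell$ for every level $\ell$.
\item Run the tests at levels $1,2,4,\dots,M$ in order. At the first accepting level $\ell$, return a fresh copy of $Z_\ell(v)$. If none accepts, return $0$.
\end{enumerate}

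\begin{lemma}\label{lem:Y}
A trial uses $O(\log^2N)$ walk samples in expectation, and
\[
|\E Y-\theta|\le25/N,\qquad \E Y^2\le54\,\theta+5/N .
\]
Consequently, if $\widehat F_2$ is $48\Lambda$ times the average of $N$ trials, then
\begin{equation}\label{eq:F2}
\E\bigl[(\widehat F_2-\|w\|^2)^2\bigr]=O\Bigl(\frac{\Lambda\|w\|^2}{N}+\frac{\Lambda^2}{N^2}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Level $\ell$ is reached with probability at most $1/\ell$, and it then costs $O(\ell\log N)$ calls on average. Summing over the levels gives the cost bound.

Now condition on $v\neq\bot$ and write $\psi=\psi_v$. We apply Lemma~\ref{lem:Z} and Chebyshev's inequality. If $\ell\psi\le1$, then $\Pr(Z_\ell>5)\le4/16$. If $\ell\psi\ge25$, then $\Pr(Z_\ell\le5)\le(1+3\ell\psi)/(\ell\psi-5)^2<1/4$. By Hoeffding's inequality, the test accepts with probability at most $N^{-3}$ in the first case, and rejects with probability at most $N^{-3}$ in the second.

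For the analysis, run the tests at all levels, independently of $M$. Let $\alpha_\ell$ be the probability that $\ell$ is the first accepting level. Then
\[
\E[Y\mid v]=\sum_\ell\frac{\alpha_\ell}{\ell}\,\ell\psi=\psi\sum_\ell\alpha_\ell,\qquad
\E[Y^2\mid v]\le\sum_\ell\alpha_\ell\Bigl(\frac1\ell+3\psi+\ell\psi^2\Bigr).
\]
If $\psi<25/N$, the conditional bias is at most $25/N$. Otherwise the test at level $N$ shows that $\sum_\ell\alpha_\ell\ge1-N^{-3}$, so the bias is at most $N^{-3}$.

In the second-moment bound, the levels with $1<\ell\psi<50$ contribute at most $54\psi$ in total. Every other level has $\alpha_\ell\le N^{-3}$. Indeed, either $\ell\psi\le1$ and its test must accept, or $(\ell/2)\psi\ge25$ and the preceding test must reject. These levels contribute at most $(1+\log_2N)\cdot5N\cdot N^{-3}\le5/N$.

Averaging over $v$ proves the two moment bounds. The average of $N$ trials thus estimates $\theta$ with mean squared error at most $54\theta/N+630/N^2$. Now~\eqref{eq:F2} follows from~\eqref{eq:theta}.
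\end{proof}

\subsection{Algorithm Description}

Algorithm~\ref{alg} shows one run of \SpreadWalk, where $C_0\ge2$ is a sufficiently large absolute constant. If a spreading call certifies that the graph is small, the run reads the graph and uses the global solver instead. The final answer is the median of $O(\log(2/\delta))$ independent runs. Each run is cut off at twenty times the bound on its expected cost.

\begin{algorithm}[h]
\caption{One run of \SpreadWalk$(\mathcal G,s,t,\eps,L)$}\label{alg}
\DontPrintSemicolon
$Q\gets\lceil C_0T\rceil$; $N\gets$ the power of two in $[2Q/L,4Q/L)$\;
Compute $Q$-spreadings $(x^s,r^s)$ of $\one_s$ and $(x^t,r^t)$ of $\one_t$\;
Compute the estimate $c$ of $\bar z$ from $N$ trials\;
$u\gets H(x^s-x^t)-c\one$; split $u=\uh+\ulight$ at the threshold $2L/Q$\;
Compute $y,r'$ from $Q$-spreadings of $(\uh)_+$ and $(\uh)_-$\;
Compute $\widehat F_1$ and $\widehat F_2$ from $N$ fresh trials each\;
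\Return $\|\uh\|^2+2y^\top(r^s-r^t)+2\widehat F_1+\widehat F_2$\;
\end{algorithm}

The vector $u$ is never written out in full. It is constant outside $\supp x$, so we store that constant and a sorted list of the other entries. The $i$-th node outside $\supp x$ can be found by binary search. This lets us list the at most $5Q$ heavy nodes. With prefix sums, it also lets us sample from $|\ulight|$ in $O(\log Q)$ time, as we can from $r^s$ and $r^t$.

\begin{theorem}\label{thm:main}
For every admissible $L$ and every $\delta\in(0,1)$, \SpreadWalk{} returns $\widehat\beta$ with $|\widehat\beta-\beta(s,t)|\le\eps\beta(s,t)$ with probability at least $1-\delta$. Its running time is $O(T^{1+o(1)}\log(2/\delta))$, where
\[
T=\min\Biggl\{\frac{L^{3/2}\,d_*}{\eps\,\dmin^{1/2}},\ \frac{L^{5/3}\,d_*^{4/3}}{\eps^{2/3}\,\dmin^{2/3}}\Biggr\}.
\]
A variant running in time $T^{O(1)}\log(2/\delta)$ makes only $O(T\log^2(2T)\log(2/\delta))$ queries.
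\end{theorem}

The factor $T^{o(1)}$ is $\exp(O(\sqrt{\log T\log\log T}))$ for large $T$, and it depends on no other parameter. The degrees enter $T$ and $T_{\mathrm{PW}}$ differently, and $T$ can be the larger of the two when $\dmin$ is very large. In that case, however, the endpoint degrees already determine the answer.

\begin{corollary}\label{cor:compare}
If $\dmin^2\ge40L^2d_*/\eps$, then $d_s^{-2}+d_t^{-2}$ solves Problem~\ref{prob}. Otherwise $T\le7\,T_{\mathrm{PW}}^{5/6}$. In all cases, $T\le(\dmin T_{\mathrm{PW}})^{1/2}$.
\end{corollary}

Both proofs are in Appendix~\ref{app:main}.

\section{Lower Bound}

Neither term of $T$ can be improved by a polynomial factor in the range where it attains the minimum.

\begin{theorem}\label{thm:lower}
There are constants $\eps_0,\kappa_0>0$ with the following property. Let $0<\eps\le\eps_0$, and let $\kappa\ge\kappa_0$ and $1\le d\le\sqrt\kappa/\eps$ be integers. Then there is a family of graphs with a common node set, common degrees and common endpoints $s,t$, such that $\dmin=1$, $d_*=d$, $1/(1-\lambda)=O(\kappa)$, and a single $L=O(\kappa\log(\kappa/\eps))$ is admissible throughout. Every algorithm that solves Problem~\ref{prob} with probability at least $2/3$ on each graph of the family makes $\Omega(T_\kappa)$ queries in the worst case, where
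\[
T_\kappa=\min\Bigl\{\frac{\kappa^{3/2}d}{\eps},\ \frac{\kappa^{5/3}d^{4/3}}{\eps^{2/3}}\Bigr\}.
\]
This remains true if the algorithm may also ask whether two nodes are adjacent.
\end{theorem}

Since $T_\kappa\ge(\kappa/\eps)^{2/3}$, we have $T\le T_\kappa\polylog T_\kappa$ on this family. In this range of degrees, the query bound of Theorem~\ref{thm:main} is therefore optimal up to logarithmic factors, and its time bound is optimal up to a factor $T^{o(1)}$.

The construction hides a few stars on the edges of a clique whose nodes all have the same potential. No current enters a star, so the rest of the potential is unaffected. Each star nevertheless adds $\kappa+1$ terms to the squared norm. Estimating $\beta$ then requires counting the stars accurately, which requires inspecting a constant fraction of the clique. Appendix~\ref{app:lower} gives the details.

\section{Related Work}

The closest earlier result is that of Zheng and Zhang~\cite{zz}, whose revised version retains the bound $O(L^3/\eps^2)$. Other approaches to biharmonic distance use different resources. Random projections~\cite{yi18} and the separator-based index of Pan, Liao and Li~\cite{pan} preprocess the whole graph. The cost of the pivot-based estimators of Liu et al.~\cite{liu26} depends on how quickly a chosen node absorbs walks. We know of no earlier query lower bound for the problem.

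Combining a push with walk sampling is the bidirectional method used for PageRank by Lofgren, Banerjee and Goel~\cite{lbg}. It was developed for effective resistance and linear systems in~\cite{cww,yllw,kwy}, and the rate $\eps^{-2/3}$ for such linear quantities appears in~\cite{cww,kwy}. Our treatment of the linear remainder follows that idea. For effective resistance with additive error $\eps$, Cui, Wei and Yang~\cite{cwy} proved nearly matching query bounds. These are $\widetilde\Theta(\kappa/\eps^{2/3})$ on large graphs with spectral gap $1/\kappa$ and bounded endpoint degrees. Theorem~\ref{thm:lower} shows that biharmonic distance needs a strictly higher power of $\kappa$.

The statistic $Z_\ell$ is related to the closeness statistic of Chan, Diakonikolas, Valiant and Valiant~\cite{cdvv}. Random budgets~\cite{rg} and adaptive inner sample sizes~\cite{gh} are established tools in multilevel Monte Carlo, and Lemma~\ref{lem:Y} combines them. The query-efficient spreading is the divisible sandpile~\cite{lp}. Hiding bits in degree-preserving edge switches is a standard way to prove query lower bounds; see, for example,~\cite{er}.

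\section{Conclusion}

For bounded endpoint degrees, the worst-case cost of estimating a biharmonic distance to relative error $\eps$ is $\min\{L^{3/2}/\eps,L^{5/3}/\eps^{2/3}\}$, up to subpolynomial factors. Our upper bound holds for all degrees, while the matching lower bound covers $\dmin=1$ and $d_*\le\sqrt\kappa/\eps$. The optimal degree dependence outside this range remains open. So does the case of bounded maximum degree, since our hard graphs contain nodes of large degree. The results are theoretical, and we have not evaluated \SpreadWalk{} experimentally.

\appendix
\section{PROOFS}

Symbols introduced in a subsection of this appendix are local to that subsection.

\subsection{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

The case $\mu=0$ is trivial, so we normalize $\|\mu\|_1=1$. For nonempty $S\subsetneq V$, let $\LL_S$ be the principal submatrix of $\LL$ on $S$. Vectors on $S$ are extended by zero. The inverse of $\LL_S$ is nonnegative by the maximum principle. Its eigenvalues lie in $[|S|^{-2},2\vol(S)]$. For the lower bound, note that if $f$ vanishes outside $S$, then Cauchy--Schwarz along a path leaving $S$ gives $f_v^2\le|S|\,f^\top\LL f$ for every $v$.

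\medskip\noindent\textbf{Step S1: The query bound.}
Start with $S=\varnothing$ and $x=0$. We maintain that $r=\mu-\LL x$ is nonnegative and equals $\dd/Q$ on $S$. While some node $v$ has $r_v>d_v/Q$, add it to $S$. The total mass is $1$, so $\vol(S)\le Q$. If now $S=V$, report that $m\le Q$. Otherwise add $(r_v-d_v/Q)\LL_S^{-1}\one_v$ to $x$, which restores the invariant. There are at most $Q$ iterations. We query only the adjacency lists of $S$, the degrees of the nodes in those lists, and the degrees on $\supp\mu$.

\medskip\noindent\textbf{Step S2: Draining a set.}
Let $\nu$ be a probability vector and $S\subsetneq V$. We claim that, in expected time nearly linear in $\vol(S)$, one can find $\xi\ge0$ supported on $S$ such that $\nu'=\nu-\LL\xi$ is nonnegative and $\nu'(S)\le1/8$.

If $S$ is empty, take $\xi=0$. Otherwise put $\zeta=1/(32\vol(S)^4)$ and use the SDD solver to find $\tilde\xi$ with
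\[
\bigl\|\LL_S\tilde\xi-(\nu|_S-\zeta\one)\bigr\|_\infty\le\zeta .
\]
By the eigenvalue bounds, an accuracy inverse polynomial in $\vol(S)$ suffices. We check the inequality and repeat if it fails.

Set $\xi=\tilde\xi_+$. Where $\xi_v>0$ we have $(\LL\xi)_v\le(\LL\tilde\xi)_v\le\nu_v$, and elsewhere $(\LL\xi)_v\le0$. Hence $\nu'\ge0$. Since $\xi^*=\LL_S^{-1}(\nu|_S)$ is nonnegative,
\[
\|\xi-\xi^*\|\le\|\tilde\xi-\xi^*\|\le2\zeta|S|^{5/2}.
\]
Thus $\nu'(S)=\|\LL_S(\xi^*-\xi)\|_1\le4\zeta\vol(S)^4=1/8$.

\medskip\noindent\textbf{Step S3: Parameters of the recursion.}
We may increase $Q$ to exceed any fixed constant. Put
\[
K=2^{\lceil\sqrt{\log_2Q}\rceil},\quad k_*=\lceil\log_KQ\rceil,\quad B=5\lceil\log_2Q\rceil,\quad J=8KB,\quad V_k=8k(BJ)^{k+1}.
\]
Then
\begin{equation}\label{eq:overhead}
(BJ)^{k_*+2}\le Q\,K^3(8B^2)^{k_*+2}=Q\exp\bigl(O(\sqrt{\log Q\log\log Q})\bigr).
\end{equation}
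In particular, we may assume $V_{k_*}\le Q^2$.

For $0\le k\le k_*$ we construct a procedure $F_k$. On a probability vector $\mu$, it returns $x\ge0$ with
\[
0\le\mu-\LL x\le\dd/K^k,\qquad \vol(\supp x)\le V_k .
\]
The procedure $F_0$ returns $0$, and $F_{k_*}$ yields the required spreading.

\medskip\noindent\textbf{Step S4: One phase.}
Fix $k\ge1$, put $q=8K^k$, and let $\mu$ be any probability vector. Start with $x_0=F_{k-1}(\mu)$. For $j=0,\dots,J-1$, define
\[
\nu_j=\mu-\LL x_j,\qquad S_j=\supp x_j\cup\{v:\nu_j(v)>d_v/q\}.
\]
Apply Step S2 to $\nu_j$ and $S_j$, obtaining $\xi_j$ and $\nu_j'$. If $j<J-1$, continue with
\[
x_{j+1}=x_j+\xi_j+F_{k-1}(\nu_j').
\]
By induction, $0\le\nu_j\le8K\dd/q$ and $\vol(S_j)\le(j+1)(V_{k-1}+q)\le V_k/B$. If $S_j=V$ ever occurs, we stop the entire computation and report $m\le V_{k_*}$. Assume from now on that it does not.

Let $\tau=1/(8Q^2)$ and $\varphi=\xi_j-x_j$. Put $U_j=\{v:\varphi_v>\tau\}\subseteq S_j$ and $R_j=U_j\cup(V\setminus S_j)$. The sum of $\LL\varphi$ over $R_j$ equals the sum of $\varphi_v-\varphi_{v'}$ over the edges with $v\in R_j$ and $v'\in S_j\setminus U_j$. Each such term is at least $-\tau$, so the sum is at least $-\tau\vol(S_j)\ge-1/8$. On the other hand, $\LL\varphi=2\nu_j-\nu_j'-\mu$ and $\nu_j'(R_j)\ge7/8$. Therefore
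\begin{equation}\label{eq:mass}
\nu_j(R_j)\ge3/8 .
\end{equation}

Next we show that each node lies in at most $B$ of the sets $U_j$. The vector $f=x_j+\xi_j$ vanishes outside $S_j$ and satisfies $\LL f\le\mu$. Summing $\LL f$ over a superlevel set of $f$ shows that $f$ changes by at most $1$ along any edge. Hence $f\le|S_j|\le Q^2$. If $v\in U_j$, then $f_v>2x_j(v)+\tau$, and every later $x_i(v)$ is at least $f_v$. So $v\in U_j$ can hold at most $1+\log_2(Q^2/\tau)\le B$ times.

The phase outputs
\[
\bar x=\frac1J\sum_jx_j,\qquad \hat\nu=\frac1J\sum_j\nu_j|_{R_j}.
\]
By construction, by~\eqref{eq:mass}, and by the bound just proved,
\[
0\le\hat\nu\le\mu-\LL\bar x,\qquad \|\hat\nu\|_1\ge\frac38,\qquad \hat\nu\le\frac{\dd}q+\frac BJ\cdot\frac{8K\dd}q=\frac{2\dd}q .
\]
Moreover, $\supp\bar x\subseteq S_{J-1}$.

\medskip\noindent\textbf{Step S5: The procedure and its cost.}
The procedure $F_k$ first sets aside all entries with $\mu_v\le d_v/q$. At most $q$ entries remain. It then runs $B$ phases, stopping early if no mass remains. Each phase is applied to the remaining vector after normalization, and its outputs are scaled back. We add $\bar x$ to the answer, subtract $\LL\bar x$ from the remaining vector, and set aside $\hat\nu$.

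The remaining mass shrinks by a factor of at most $5/8$ in each phase. At the end it is at most $(5/8)^B\le Q^{-2}\le1/q$. The final residual, including all parts set aside, is therefore nonnegative and at most
\[
\Bigl(1+2\sum_{i\ge0}(5/8)^i+1\Bigr)\frac{\dd}q\le\frac{\dd}{K^k}.
\]
The support of the answer has volume at most $B\cdot V_k/B=V_k$.

Let $t_k$ bound the expected time of $F_k$, excluding the first pass over its input. After that pass, all vectors handled have $O(V_k)$ nonzero entries. Charging the first pass of each recursive call to its caller gives
\[
t_k\le BJ\,(t_{k-1}+V_k\polylog Q).
\]
Hence $t_{k_*}\le(BJ)^{k_*+2}\polylog Q$, and~\eqref{eq:overhead} completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:compare}}\label{app:main}

\noindent\textbf{Step S1: The choice of $Q$.}
We use $N\ge2Q/L$ and $\beta\ge1/(2d_*^2)$. If the first term of~\eqref{eq:T} attains the minimum, then
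\[
\frac{\Lambda\beta}N\le\frac{L^3\beta}{2Q^2\dmin}\le\frac{\eps^2\beta}{2C_0^2d_*^2}\le\frac{\eps^2\beta^2}{C_0^2}.
\]
If the second term does, then
\[
\frac{\Lambda^2}N\le\frac{L^5}{2Q^3\dmin^2}\le\frac{\eps^2}{2C_0^3d_*^4}\le\frac{\eps^2\beta^2}{C_0^2}.
\]
In both cases,
\begin{equation}\label{eq:budget}
\frac{\Lambda\min\{\beta,\Lambda\}}N\le\frac{\eps^2\beta^2}{C_0^2},\qquad \frac\Lambda N\le\frac{\eps\beta}{C_0}.
\end{equation}
The second inequality follows from the first. If $\Lambda\le\beta$, use $\Lambda/N\le\sqrt{\Lambda^2/N}$, and otherwise divide by $\beta$.

\medskip\noindent\textbf{Step S2: Accuracy.}
Condition on the first two spreadings. By~\eqref{eq:c}, \eqref{eq:budget} and Markov's inequality, $n(c-\bar z)^2\le\eps\beta/10$ except with probability $10/C_0$. Condition on such a $c$ and on the other two spreadings, so that Lemma~\ref{lem:formula} applies.

Substituting~\eqref{eq:sizes} and~\eqref{eq:budget} into~\eqref{eq:F1} and~\eqref{eq:F2} shows that $\widehat F_1$ and $\widehat F_2$ have mean squared error $O(\eps^2\beta^2/C_0^2)$. So $2\widehat F_1+\widehat F_2$ is within $2\eps\beta/3$ of $2z^\top r'+\|w\|^2$ except with probability $O(C_0^{-2})$. By~\eqref{eq:formula}, a run is correct with probability at least $0.9$ once $C_0$ is large enough. This allows for failure of the global solver in case it is called.

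\medskip\noindent\textbf{Step S3: Cost.}
The bound $|c|\le W/n$ always holds. Hence all trials are well defined, and each of the four spreading calls has an input with at most $5Q$ nonzero entries. These calls take expected time $Q^{1+o(1)}$. So does the global solver if it is called, since then $m\le Q^{1+o(1)}$, and $1/\eps\le Q^{3/2}$ always holds. By Lemma~\ref{lem:Y}, the trials use $O(N\log^2N)$ walk samples and list samples in expectation. They take $O(Q\log^3Q)$ time and $O(Q\log^2Q)$ queries. With the second version of Lemma~\ref{lem:spread}, all other steps use $O(Q)$ queries.

Cutting off a run lowers its success probability by at most $0.05$. By Hoeffding's inequality, the median of $O(\log(2/\delta))$ runs is correct with probability at least $1-\delta$. This proves Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Step S4: The corollary.}
Write $\Gamma b=D^{-1}b+f$, where $f=\sum_{i=1}^{L-1}P^iD^{-1}b$. Since $\|PD^{-1}b\|_\infty\le1/(d_*\dmin)$, we have $\|f\|_\infty\le L/(d_*\dmin)$. Also $\|f\|_1\le2W$, $\|\Gamma b\|_1\le2W$ and $n\ge d_*$. Therefore
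\[
\bigl|\|H\Gamma b\|^2-d_s^{-2}-d_t^{-2}\bigr|
\le\frac{4\|f\|_\infty}{d_*}+\|f\|_\infty\|f\|_1+\frac{4W^2}n
\le\frac{10L^2}{d_*\dmin^2}\le\frac{20L^2d_*}{\dmin^2}\,\beta .
\]
If $\dmin^2\ge40L^2d_*/\eps$, this is at most $\eps\beta/2$. Lemma~\ref{lem:trunc} gives $|\|H\Gamma b\|^2-\beta|\le\eps\beta/100$, so the first claim holds.

Otherwise put $\rho=d_*/\dmin\ge1$. Then $d_*^2/\dmin=\rho^2\dmin<40L^2\rho^3/\eps$, and so
\[
T\le7L^{5/2}\rho^{3/2}\eps^{-3/2}\le7\,T_{\mathrm{PW}}^{5/6}.
\]
Finally, $(\dmin T_{\mathrm{PW}})^{1/2}$ is exactly the first term of~\eqref{eq:T}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{Step S1: Parameters.}
Let $c\le1/10$ be a small positive constant, to be fixed in Step S4. Implied constants in Steps S1--S4 do not depend on $c$. Take $\eps_0=c$ and $\kappa_0$ sufficiently large in terms of $c$. Put
\begin{gather*}
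q=\bigl\lfloor c\sqrt{T_\kappa}\bigr\rfloor,\qquad M=\binom q2,\qquad h=\Bigl\lfloor\min\Bigl\{\frac c\eps,\frac q{\sqrt\kappa}\Bigr\}\Bigr\rfloor,\\
j=\lceil q/\kappa\rceil,\qquad \ell=1+\lceil\kappa/q\rceil,\qquad p=\frac{\ell}{jq}.
\end{gather*}
We have $T_\kappa\ge\kappa^{3/2}$, and $d\le\sqrt\kappa/\eps$ gives $\kappa d^2\le T_\kappa\le\kappa^2/\eps^2$. It follows that $q\ge\max\{d,\sqrt\kappa\}$, $h\ge1$ and $h^2+h\le2q^2/\kappa\le M/4$. We also have
\begin{equation}\label{eq:q}
q^4\le\frac{c^4\kappa^3d^2}{\eps^2},\qquad q^3\le\frac{c^3\kappa^{5/2}d^2}{\eps},\qquad q\le\frac{c\kappa}\eps,\qquad \frac1h\le\frac{2\eps}c+\frac{2\sqrt\kappa}q .
\end{equation}
Considering the cases $q\ge\kappa$ and $q<\kappa$ separately gives
\begin{equation}\label{eq:p}
\frac\kappa{q^2}\le p\le\frac{3\kappa}{q^2},\qquad qj(\ell-1)\le2\Bigl(\kappa+\frac{q^2}\kappa\Bigr),\qquad \ell\le3\sqrt\kappa .
\end{equation}

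\medskip\noindent\textbf{Step S2: The graphs.}
Take nodes $s$ and $t$, a set $F$ of $d$ nodes, and a set $K$ of $q$ nodes. Join every node of $F$ to $s$ and to all of $K$. Join every node of $K$ to $t$ by $j$ paths of length $\ell$, all with new interior nodes.

For each pair $e=\{u,v\}\subseteq K$, add a \emph{gadget}. It consists of a star with center $w_e$ and $\kappa$ leaves, and of two nodes $o_e,o_e'$ adjacent to $t$. A bit $X_e$ selects three further edges:
\[
X_e=0:\quad uv,\ w_eo_e,\ w_eo_e';\qquad\qquad X_e=1:\quad uw_e,\ vw_e,\ o_eo_e' .
\]
Let $m_0$ be the total volume so far. Finally, attach $\Delta=\lceil m_0/\eps\rceil$ triangles at $t$, each with two new nodes.

The family consists of the graphs in which the number $|X|$ of ones is $h^2$ or $h^2+h$. They are simple, connected and non-bipartite, and $n$ is polynomial in $\kappa/\eps$. The degrees do not depend on $X$, and $\dmin=1$ and $d_t\ge d_s=d$. We reserve fixed positions in the adjacency lists for the edges controlled by each bit. The answer to any degree, neighbor or adjacency query then depends on at most one bit, and the query determines which bit that is.

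\medskip\noindent\textbf{Step S3: The spectral gap.}
Let $f$ be a vector with $f_t=0$, and let $\En=f^\top\LL f$. We claim that
\begin{equation}\label{eq:poincare}
\sum_vd_vf_v^2=O(\kappa\En).
\end{equation}
We bound the contribution of each type of node.

\emph{Paths, triangles and $K$.} By Cauchy--Schwarz along the paths, their interior nodes contribute $O(\ell^2\En)=O(\kappa\En)$, and
\[
\sum_{u\in K}f_u^2\le(\ell/j)\,\En=qp\,\En .
\]
Nodes of $K$ have degree at most $3q$, so they contribute $O(\kappa\En)$ by~\eqref{eq:p}. The attached triangles contribute $O(\En)$.

\emph{The set $F$ and the node $s$.} Summing $f_v^2\le2f_u^2+2(f_v-f_u)^2$ over $v\in F$ and $u\in K$ gives $q\sum_{v\in F}f_v^2\le2dqp\,\En+2\En=O(\kappa\En)$, since $d\le q$. Likewise, $df_s^2\le2\sum_{v\in F}f_v^2+2\En$.

\emph{Gadgets.} Fix an endpoint $u(e)$ of each pair $e$. The gadget of $e$ has volume $O(\kappa)$. Each of its nodes reaches $t$, or reaches $u(e)$ when $X_e=1$, along at most three edges incident to the gadget. The gadgets therefore contribute $O(\kappa)\bigl(\En+\sum_{e:X_e=1}f_{u(e)}^2\bigr)$. Let $\bar f$ be the mean of $f$ on $K$, so that $\bar f^2\le p\En$. The pairs in $K$ are joined by edge-disjoint paths of length at most two, so
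\[
q\sum_{u\in K}(f_u-\bar f)^2=\sum_{\{u,v\}\subseteq K}(f_u-f_v)^2\le2\En .
\]
Each node equals $u(e)$ for fewer than $q$ pairs. Hence $\sum_{e:X_e=1}f_{u(e)}^2\le2|X|p\En+4\En=O(\En)$, where we used $|X|\le2q^2/\kappa$. This proves~\eqref{eq:poincare}.

The variational characterization of $\lambda_2$ now gives $1-\lambda_2=\Omega(1/\kappa)$. For $\lambda_n$, take an arbitrary $f$ and put $\En^+=\sum_{uv\in E}(f_u+f_v)^2$. The vector $|f|-|f_t|\one$ vanishes at $t$ and has energy at most $\En^+$. On an attached triangle $tuv$,
\[
2f_t=(f_t+f_u)-(f_u+f_v)+(f_v+f_t),
\]
so $\Delta f_t^2\le\En^+$. The total volume is at most $7\Delta$, and~\eqref{eq:poincare} gives
\[
\sum_vd_vf_v^2\le2\sum_vd_v(|f_v|-|f_t|)^2+14\Delta f_t^2=O(\kappa\En^+).
\]
Thus $1+\lambda_n=\Omega(1/\kappa)$. Hence $1/(1-\lambda)=O(\kappa)$, and one value $L=O(\kappa\log(\kappa/\eps))$ satisfies~\eqref{eq:L} on the whole family.

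\medskip\noindent\textbf{Step S4: The biharmonic distance.}
Define $\varphi$ as follows. It equals $p$ on $K$ and on every star with $X_e=1$. It equals $p+1/(dq)$ on $F$ and $p+1/(dq)+1/d$ at $s$. It decreases linearly from $p$ to $0$ along each path from $K$ to $t$, and it vanishes everywhere else.

Each node of $K$ receives current $1/q$ from $F$ and sends current $jp/\ell=1/q$ to $t$. No edge selected by a bit carries current, and neither does any other gadget edge. Therefore $\LL\varphi=b$ and $\beta=\|H\varphi\|^2$. Since $|\supp\varphi|\le m_0\le\eps n$, Cauchy--Schwarz gives
\[
(1-\eps)\|\varphi\|^2\le\beta\le\|\varphi\|^2 .
\]
Moreover, $\|\varphi\|^2=\Phi+|X|(\kappa+1)p^2$, where $\Phi$ does not depend on $X$. By~\eqref{eq:p} and $d\le q\le\kappa+q^2/\kappa$,
\[
\Phi=O\bigl(d^{-2}+(\kappa+q^2/\kappa)\,p^2\bigr).
\]
Let $\Phi_0$ and $\Phi_1$ be the values of $\|\varphi\|^2$ for $|X|=h^2$ and $|X|=h^2+h$. Then
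\[
\frac{\eps\,\Phi_0}{\Phi_1-\Phi_0}=O\Bigl(\frac{\eps q^4}{h\kappa^3d^2}+\frac\eps h+\frac{\eps q^2}{h\kappa^2}+\eps h\Bigr).
\]
By~\eqref{eq:q} and $1\le h\le c/\eps$, the four terms are at most $4c^3$, $c$, $4c$ and $c$, respectively. Fix $c$ so small that the ratio is at most $1/4$. Then $\Phi_1\ge(1+4\eps)\Phi_0$, and hence $(1+\eps)\Phi_0<(1-\eps)^2\Phi_1$. An estimate of $\beta$ with relative error $\eps$ therefore determines $|X|$.

\medskip\noindent\textbf{Step S5: Counting the bits.}
Put $k=h^2$, and consider the uniform distributions on strings of weight $k$ and of weight $k+h$. It suffices to show that a deterministic algorithm reading $\lfloor M/100\rfloor$ distinct bits sees transcripts at total variation distance less than $1/3$ under these two distributions. By symmetry, its answers are draws without replacement, whichever positions it chooses.

Stop the algorithm once it has seen more than $k/2$ ones. By Markov's inequality, this happens with probability at most $0.04$ under either distribution. Suppose that it has read $i$ bits, of which $i'\le k/2$ are ones. The next bit is one with probability $\alpha_0=(k-i')/(M-i)$ or $\alpha_1=(k+h-i')/(M-i)$, respectively. The Kullback--Leibler divergence between these two answers is at most
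\[
\frac{(\alpha_0-\alpha_1)^2}{\alpha_1(1-\alpha_1)}=\frac{h^2}{(k+h-i')(M-i-k-h+i')}\le\frac{k}{(k/2)(M/2)}=\frac4M .
\]
By the chain rule and Pinsker's inequality, the stopped transcripts are at distance at most $\sqrt{0.02}<0.15$. The full transcripts are then at distance at most $0.15+2\cdot0.04<1/3$. Hence $\Omega(M)=\Omega(T_\kappa)$ queries are necessary. \qed

\end{document}
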